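# The Menu-Size Complexity of Deterministic Refund Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers a menu of price–refund pairs to a buyer who learns which of $k$ types the item has only after buying it. Alaei et al. showed that $k+1$ options achieve the optimal deterministic revenue when buyer types are ordered by stochastic dominance and item types are either equally likely or ranked alike by all buyers. For ordered buyer types, we determine the worst-case number of options exactly, for every distribution over item types and every set of allowed rankings. It is the largest number of disjoint intervals in an explicit family. It equals $\lceil k/2\rceil$ in both of their settings and can reach $2^{k-1}$ outside them. For $0<\varepsilon\le 1/2$, we also show that the number of options needed for a $1-\varepsilon$ fraction of the optimal deterministic revenue is $\Theta(\varepsilon^{-1}\ln(1+\varepsilon 2^k))$ in the worst case over instances with $k$ item types.

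**Keywords:** Return policies · Menu size · Sequential screening · Lower bounds.

## 1 Introduction

A customer who orders a jacket online may find that it runs small, or that its color differs from the photograph. A retailer can profit from this uncertainty by offering several return plans, with more generous plans at higher prices. A checkout page can only list a few of them. If there are only $k$ ways the item can turn out, how many plans does the retailer need?

Alaei, Chawla, Huang, Makhdoumi and Malekian [1] study this question for a finite set of buyer types whose value distributions are ordered by first-order stochastic dominance. They prove that $k+1$ options suffice in two settings. In one, the item types are equally likely. In the other, all buyers rank the item types in the same way. Neither covers a market in which some outcomes are rarer than others and customers also differ in taste.

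We give **matching upper and lower bounds on menu size** for their settings and for the general one. Throughout, menus are deterministic, the benchmark is the best deterministic menu, and ties are broken in the seller's favor. We do not count the option of not buying, which accounts for one of the $k+1$ options in [1].

*Optimal menus.* A buyer's ranking cuts $[0,1]$ into $k$ closed intervals, whose lengths are the probabilities of the item types from best to worst. We call these intervals *steps*. Fix any distribution over item types and any set of allowed rankings. For ordered buyer types, the worst-case menu size is exactly the largest number of pairwise disjoint steps (Theorem 1).

*Near-optimal menus.* Since this number can be exponential, we ask how many options secure a $1-\varepsilon$ fraction of the revenue. Theorem 3 answers this up to absolute constants for all $k$ and all $0<\varepsilon\le1/2$. The table lists worst cases for ordered buyer types.

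| Item types | Bound in [1] | Optimal menu | $(1-\varepsilon)$-optimal menu |
|---|---|---|---|
| Ranked alike by all buyers | $k+1$ | $\lceil k/2\rceil$ | $\Theta(k)$ |
| Equally likely | $k+1$ | $\lceil k/2\rceil$ | $\Theta(\varepsilon^{-1}\ln(1+\varepsilon k))$ |
| Arbitrary | none in terms of $k$ | $2^{k-1}$ | $\Theta(\varepsilon^{-1}\ln(1+\varepsilon 2^k))$ |

The last entry is $\Theta(k/\varepsilon)$ whenever $\varepsilon\ge 2^{-k/2}$.

*The role of ordered types.* We also find the exact worst case when buyer types are not ordered (Theorem 2). The table is unchanged, but for a fixed item distribution the ordering can matter a great deal. For generic distributions near the uniform one, ordered buyers need at most $k$ options, while unordered buyers can need $2^{k-1}$.

### 1.1 Related literature

The closest work is [1], whose model and virtual value approach we use. Both go back to the sequential screening model of Courty and Li [6]. Krähmer and Strausz [9] relate that model to static screening, and Li and Shi [10] study when randomization helps in it. We know of no earlier lower bound on refund menus in terms of the number of item types.

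Our paper also belongs to the study of menu size begun by Hart and Nisan [8]; see also [2]. From [8] we borrow the idea of spreading revenue over geometric scales so that each option collects only a small share. The nearest analogue of our results is due to Saxena, Schvartzman and Weinberg [11], for the FedEx problem [7] with $n$ deadlines. There, optimal menus can need $2^n-1$ lotteries, $O(n^2/\varepsilon)$ suffice for approximation, and $\Omega(n^2)$ are necessary for some $\varepsilon$ of order $1/n^2$. Their large menus come from randomization, whereas ours are deterministic.

Finally, we use the classical correspondence between menus of two-part tariffs and concave price schedules (Wilson [12]). In smooth one-dimensional models of nonlinear pricing, $c$ options lose $O(1/c^2)$ of the revenue [5, 12]. Balcan and Beyhaghi [3] round menus of two-part tariffs for use in learning. Bergemann, Cai, Wu and Zabarnyi [4] bound the number of tariffs needed for a constant approximation under convex costs. In our problem, each demand curve is a step function built from the same $k$ step lengths, and the bounds come from this constraint.

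## 2 Problem Formulation

**Buyer types and item types.** The item has type $s\in[k]$ with probability $g(s)>0$. Independently, the buyer has type $t\in[m]$ with probability $\pi_t>0$. We write $\Pi_t=\sum_{t'\ge t}\pi_{t'}$. The buyer's value is $v(t,s)\ge0$. She knows $t$ from the start and learns $s$ on receiving the item.

Buyer types are equally likely in [1]. All our examples have rational $\pi$, so they can be put in that form by making copies of types.

**Assumption 1 (Ordered types).** For each $t<m$, the distribution of $v(t+1,s)$ first-order stochastically dominates that of $v(t,s)$.

**Rankings.** Let $\Lambda$ be a nonempty set of permutations of $[k]$. In a *$(g,\Lambda)$-instance*, every buyer type has a ranking $\sigma_t\in\Lambda$ with $v(t,\sigma_t(1))\ge\dots\ge v(t,\sigma_t(k))$. The case $|\Lambda|=1$ is that of *ordered item types*. Taking all permutations imposes no restriction.

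**Definition 1 (Steps).** The *steps* of a ranking $\sigma$ are the closed intervals
$$\Big[\sum_{i<j}g(\sigma(i)),\ \sum_{i\le j}g(\sigma(i))\Big],\qquad j\in[k].$$
Among the steps of all rankings in $\Lambda$, let $\nu(g,\Lambda)$ be the largest number that are pairwise disjoint. Steps that share an endpoint are not disjoint. Let $X=\{0=x_0<\dots<x_N=1\}$ be the set of all endpoints of these steps.

Let $v_t$ be the nonincreasing function on $[0,1]$ that equals $v(t,\sigma_t(j))$ inside the $j$th step of $\sigma_t$, and let $V_t(q)=\int_0^q v_t$. Assumption 1 says that $v_t\le v_{t+1}$ outside $X$.

### 2.1 Refund menus and tariffs

A *menu* is a finite set of options $(p,R)$. The buyer pays $p$ and may later return the item for a refund $R\ge0$. We call $f=p-R$ the *fee*. We may assume that all fees are nonnegative, since otherwise raising all prices equally until the smallest fee is zero changes no choice. The option gives type $t$ utility $C_t(R)-f$, where
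$$C_t(R)=\mathbb E_s[(v(t,s)-R)^+].$$
Not buying is treated as a free, uncounted option with $f=0$ and $R=\infty$.

Among her best options, the buyer takes the one with the smallest refund, denoted $R_t$. She keeps the item when $v(t,s)\ge R_t$. This tie-breaking is the best one for the seller. We write OPT for the largest expected revenue of a menu.

A buyer who keeps the item with probability $q$ pays $f+Rq$ in expectation. We therefore identify each option with the line $q\mapsto f+Rq$.

**Definition 2 (Tariff).** A *tariff* is a concave nondecreasing function $P$ on $[0,1]$ with $P(0)=0$ that is linear on each $[x_{j-1},x_j]$. Let $K_t$ be the set of maximizers of $V_t-P$. Type $t$ buys the quantity $q_t=\max K_t$ and pays $P(q_t)$.

The two lemmas of this section are standard in substance. We prove them in the appendix.

**Lemma 1.** *With or without Assumption 1:*

1. *If $K_t$ meets the interior of a step of $\sigma_t$, it contains that step. In particular, $q_t$ is an endpoint of a step of $\sigma_t$.*
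2. *Every menu has the same revenue as some tariff.*
3. *Suppose all lines of a menu lie on or above a tariff $P$, and each point $(q_t,P(q_t))$ with $q_t>0$ lies on one of them. Then the menu earns at least as much as $P$.*
4. *Optimal tariffs exist and earn $\mathrm{OPT}$. Among them there is one that minimizes $\sum_{x\in X}P(x)$.*

### 2.2 A virtual welfare formulation

For $R\in[0,\infty]$, define
$$W_t(R)=\mathbb E_s\big[v(t,s)\,\mathbb 1[v(t,s)\ge R]\big],\qquad D_t(R)=C_{t+1}(R)-C_t(R),$$
$$\Psi_t(R)=\pi_tW_t(R)-\Pi_{t+1}D_t(R).$$
Terms multiplied by $\Pi_{m+1}=0$ are omitted. Under Assumption 1, $D_t$ is nonnegative and nonincreasing, because $(v_{t+1}(q)-R)^+-(v_t(q)-R)^+$ is. The next lemma is the form of the virtual value characterization of [1, 6] that we need.

**Lemma 2.** *Under Assumption 1:*

1. *In every menu, $R_1\ge\dots\ge R_m$, and the revenue is at most $\sum_t\Psi_t(R_t)$.*
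2. *For all reals $r_1\ge\dots\ge r_m\ge0$, we have $\mathrm{OPT}\ge\sum_t\Psi_t(r_t)$.*

## 3 Optimal menus

### 3.1 Menu size

**Lemma 3.** *Every $(g,\Lambda)$-instance satisfying Assumption 1 has an optimal menu with at most $\nu(g,\Lambda)$ options.*

The main idea is that every relevant linear piece of a suitable optimal tariff begins with a whole step. The steps of neighboring pieces can touch only when the left one fills its piece. If that piece contains no step that ends earlier, nobody buys a quantity in its interior, and the next option can serve its buyers.

*Proof.* Let $P$ be an optimal tariff that minimizes $\sum_{x\in X}P(x)$, and let $u_t=\max(V_t-P)$.

**Claim 1.** *Each $K_t$ is an interval with endpoints in $X$.*

Let $x=\min K_t$ and $y=\max K_t$. Both lie in $X$. Suppose $x<y$. Define $\tilde P=V_t-u_t$ on $[x,y]$ and $\tilde P=P$ elsewhere. Then $\tilde P\le P$, with equality at $x$ and $y$. So the slope just right of $x$ has not increased, and the slope just left of $y$ has not decreased. As $V_t$ is concave and nondecreasing, $\tilde P$ is a tariff.

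For any type $t'$, Assumption 1 makes $V_{t'}-\tilde P=V_{t'}-V_t+u_t$ monotone on $[x,y]$. Hence $\max(V_{t'}-\tilde P)$ is attained outside $(x,y)$ and is at most $u_{t'}$. It follows that
$$u_{t'}\ge V_{t'}(q_{t'})-\tilde P(q_{t'})\ge V_{t'}(q_{t'})-P(q_{t'})=u_{t'}.$$
Thus $q_{t'}$ is still a maximizer and its price is unchanged. So $\tilde P$ is optimal, and minimality gives $\tilde P=P$. This proves the claim.

Call the maximal closed intervals on which $P$ is linear its *pieces*. Let $I_i=[\beta_{i-1},\beta_i]$, for $i\in[h]$, be the pieces with $\beta_{i-1}<\max_tq_t$, listed from left to right. If there are none, the empty menu is optimal.

Call a step of $\sigma_t$ *tight* if it is contained in $K_t$. On a tight step $P=V_t-u_t$ is linear, so the step lies within one piece.

**Claim 2.** *Each $I_i$ contains a tight step that starts at $\beta_{i-1}$.*

Let $\beta=\beta_{i-1}$, and let $\beta'$ be the next point of $X$. Suppose that no $K_t$ contains $[\beta,\beta']$. By Claim 1, each $K_t$ then lies in $[0,\beta]$ or in $[\beta',1]$.

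Raise $P$ by a small $\eta>0$ at every point of $X$ beyond $\beta$. The result is a tariff, because $\beta$ is either $0$ or a kink of $P$. Since $X$ is finite, no $K_t$ changes when $\eta$ is small. The type with the largest quantity now pays more, which contradicts optimality.

So some $K_t$ contains $[\beta,\beta']$. By Lemma 1(1), the step of $\sigma_t$ containing $[\beta,\beta']$ is tight. It therefore lies in $I_i$ and starts at $\beta$, proving the claim.

Call $I_i$ *loose* if it contains a step that avoids $\beta_i$, and let $e_i$ be such a step. Otherwise call $I_i$ *full*. The tight step of Claim 2 is then $I_i$ itself, and we set $e_i=I_i$.

**Claim 3.** *No type buys a quantity in the interior of a full piece.*

Let $I_i$ be full and tight for type $t$, and suppose $\beta_{i-1}<q_{t'}<\beta_i$. On $I_i$ we have $V_{t'}-P=V_{t'}-V_t+u_t$.

If $t'\ge t$, this function is nondecreasing. Then $\beta_i\in K_{t'}$, contrary to $q_{t'}=\max K_{t'}$.

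If $t'<t$, it is nonincreasing, so $[\beta_{i-1},q_{t'}]\subseteq K_{t'}$. By Lemma 1(1), some step of $\sigma_{t'}$ ends at $q_{t'}$, and this step is tight. It lies in $I_i$ and avoids $\beta_i$, contrary to fullness. This proves the claim.

We now select pieces from right to left. Select $I_h$. For $i<h$, select $I_i$ unless it is full and $I_{i+1}$ has been selected.

Every positive $q_t$ lies in some $(\beta_{i-1},\beta_i]$. If $I_i$ was not selected, Claim 3 gives $q_t=\beta_i$, which belongs to the selected piece $I_{i+1}$. By Lemma 1(3), the lines of the selected pieces form an optimal menu.

Finally, the steps $e_i$ of the selected pieces are pairwise disjoint. Nonadjacent pieces are disjoint, and if $I_i$ and $I_{i+1}$ are both selected, then $I_i$ is loose and $e_i$ avoids their common point. So at most $\nu(g,\Lambda)$ pieces were selected. ∎

### 3.2 A matching example

**Lemma 4.** *For every $g$ and $\Lambda$, there is a $(g,\Lambda)$-instance satisfying Assumption 1 in which every optimal menu has at least $\nu=\nu(g,\Lambda)$ options.*

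We create one buyer type for each of $\nu$ disjoint steps. The gaps between the steps make any refund below a type's lowest positive value strictly costly to the seller.

*Proof.* Take steps $[a_t,b_t]$, for $t\in[\nu]$, with $b_t<a_{t+1}$. Give type $t$ a ranking that has $[a_t,b_t]$ as a step, and set
$$v_t=1\text{ on }(0,a_t),\qquad v_t=1/t\text{ on }(a_t,b_t),\qquad v_t=0\text{ on }(b_t,1).$$
Assumption 1 holds because $v_{t+1}=1$ wherever $v_t>0$. Choose rational probabilities that decrease fast enough that $\Pi_{t+1}<\pi_t(b_t-a_t)/t$ for all $t$.

The function $W_t$ is constant on $[0,1/t]$ and is smaller by at least $(b_t-a_t)/t$ for $R>1/t$. For $t<\nu$, the function $D_t$ takes values in $[0,1]$. It is strictly decreasing on $[0,1]$, because $v_{t+1}=1$ and $v_t=0$ on $(b_t,a_{t+1})$.

Hence $1/t$ is the unique maximizer of $\Psi_t$ for $t<\nu$, and the maximizers of $\Psi_\nu$ form the interval $[0,1/\nu]$. Lemma 2(2) gives $\mathrm{OPT}\ge\sum_t\max\Psi_t$. By Lemma 2(1), every optimal menu has $R_t=1/t$ for $t<\nu$ and $R_\nu\le1/\nu$. These are $\nu$ distinct finite refunds. ∎

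The example has at most $\nu+1$ distinct values. So the bound of $n$ options for $n$ values in [1, Lemma 2] is tight up to one option. Combining Lemmas 3 and 4 gives our first theorem.

**Theorem 1.** *Fix any $g$ and $\Lambda$. Over all $(g,\Lambda)$-instances satisfying Assumption 1, the worst-case size of a smallest optimal deterministic menu is exactly $\nu(g,\Lambda)$.*

**Corollary 1.** *Under Assumption 1, this worst-case size is:*

1. *exactly $\lceil k/2\rceil$ if item types are ordered or equally likely;*
2. *at most $2^{k-1}$, with equality when $g(s)=2^{s-1}/(2^k-1)$ and all rankings are allowed;*
3. *at most $1/\min_s g(s)$;*
4. *$\Theta(k^2)$ for the worst $g$, when $\Lambda$ consists of the single-peaked rankings (those whose initial segments are intervals of $[k]$).*

*Proof.* (1) In both cases the steps are $k$ consecutive intervals.

(2) Endpoints of steps are subset sums of $g$, and disjoint steps use two each. For the stated $g$, every interval $[2j,2j+1]/(2^k-1)$ with $0\le j<2^{k-1}$ is a step.

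(3) Every step has length at least $\min_s g(s)$.

(4) There are $O(k^2)$ intervals of $[k]$, so $|X|=O(k^2)$. Conversely, give mass $1$ to the first $\lfloor k/2\rfloor$ item types and mass $k$ to the rest. The last $a$ light types and the first $b$ heavy types form an interval of mass $a+bk$. Before normalization, the intervals $[a+bk,\,a+1+bk]$ with $a$ even, $0\le a<\lfloor k/2\rfloor$ and $0\le b\le\lceil k/2\rceil$ are therefore disjoint steps. ∎

### 3.3 Unordered buyer types

Without Assumption 1, the answer depends only on the number $N$ of positive endpoints.

**Theorem 2.** *Fix any $g$ and $\Lambda$. Over all $(g,\Lambda)$-instances, the worst-case size of a smallest optimal deterministic menu is exactly $\lceil N/2\rceil$.*

*Proof.* Take the lines of an optimal tariff over $[x_1,x_2],[x_3,x_4],\dots$, adding the line over $[x_{N-1},x_N]$ if $N$ is odd. By Lemma 1(3), they form an optimal menu.

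For the lower bound, create one equally likely type for each $x\in X\setminus\{0\}$. Her value is $2-x$ on $(0,x)$ and $0$ afterwards. Her function $V$ lies on or below $H(q)=q(2-q)$ and touches it at $x$. So the tariff that agrees with $H$ on $X$ extracts the full surplus, and every optimal menu must do the same.

Type $x$ must therefore keep the item with some probability $q\ge x$, pay $f+Rq=H(x)$, and have utility zero. Keeping it with probability $x$ cannot give her positive utility, so $f+Rx=H(x)$. Thus the lines of the menu cover $N$ points of a parabola. Each line covers at most two. ∎

For example, suppose that all rankings are allowed, that $g$ has distinct subset sums, and that every $g(s)$ exceeds $1/(k+1)$. The worst case is then at most $k$ with Assumption 1 and exactly $2^{k-1}$ without it.

## 4 Near-optimal menus

Fix $0<\varepsilon\le1/2$. For $M\ge1$, define
$$\Phi(M)=\varepsilon^{-1}\ln(1+\varepsilon M).$$
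Treating the cases $\varepsilon M\le1$ and $\varepsilon M>1$ separately gives
$$\Phi(M)=\Theta\big(\min\{M,1/\varepsilon\}\ln(2+\varepsilon M)\big),\qquad \sum_{i\ge0}\min\{M2^{-i},1/\varepsilon\}=O(\Phi(M)).\tag{1}$$
All implied constants in this section are absolute.

### 4.1 Menu size

**Lemma 5.** *With or without Assumption 1, some menu with $O(\Phi(2^k))$ options earns at least $(1-\varepsilon)\mathrm{OPT}$. If $g$ is uniform, $O(\Phi(k))$ options suffice.*

We round the slopes of an optimal tariff downward, using $O(1/\varepsilon)$ slopes for each scale of quantities. We then show that subset sums can be numerous at only a few scales.

*Proof.* Let $P$ be an optimal tariff. For integers $b\ge0$, let $O_b=(2^{-b-1},2^{-b}]$ and $n_b=|X\cap O_b|$. The *cells* of $O_b$ are the intervals $[x_{j-1},x_j]$ with $x_j\in O_b$. Build a set $\Gamma$ of slopes, starting from $\{0\}$:

- If $n_b\le1/\varepsilon$, add the slopes of $P$ on all cells of $O_b$.
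- Otherwise, add the slope on the first cell. Also add all multiples of $\varepsilon\rho_b/2$ in $[0,\rho_b]$, where $\rho_b$ is the slope on the second cell.

Round every slope of $P$ down to the nearest element of $\Gamma$. This gives a tariff $\tilde P$ whose number of pieces is at most
$$|\Gamma|\le1+3\sum_b\min\{n_b,1/\varepsilon\}.\tag{2}$$

Slopes change only in the second case, and only on cells after the first. These cells lie in $O_b$, so their total length is at most $2^{-b-1}$. By concavity, the increase in $P-\tilde P$ across them is at most
$$\varepsilon\rho_b2^{-b-2}\le\varepsilon\big(P(2^{-b-1})-P(2^{-b-2})\big).$$
These bounds telescope, so $\tilde P\ge(1-\varepsilon)P$ on $X$. Since $P-\tilde P$ is nondecreasing, each type buys at least as much under $\tilde P$ as under $P$. She therefore pays at least $(1-\varepsilon)P(q_t)$. By Lemma 1(3), it remains to bound (2).

If $g$ is uniform, then $n_b\le k2^{-b}$ and (1) applies.

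For general $g$, let $b_0<b_1<\cdots$ be the indices with $n_b>0$. Let $A_j$ be the number of sets $Y\subseteq[k]$ with $g(Y)\le2^{-b_j}$. We claim that $A_j\ge2A_{j+3}$.

Put $x=2^{-b_{j+3}}$, and choose $Z\subseteq[k]$ with $g(Z)\in O_{b_{j+1}}$. Then $g(Z)>2x$. Whenever $g(Y)\le x$,
$$x<g(Z)-g(Y)\le g(Y\triangle Z)\le 2^{-b_{j+1}}+x\le2^{-b_j}.$$
The map $Y\mapsto Y\triangle Z$ is injective, which proves the claim. Hence $n_{b_j}\le A_j\le2^{k-\lfloor j/3\rfloor}$, and (1) applies again. ∎

### 4.2 A hard instance

In Lemma 4, most buyer types are so rare that a near-optimal menu can ignore them. We now need many types that matter equally, described with few item types. We obtain them by letting the buyers' favorite sets run through a binary counter.

**The construction.** Let $d=2^\kappa$ with $\kappa\ge0$, and let $L\ge1$. We use unnormalized *masses* for item types and *weights* for buyer types. This scales all revenues by a common factor.

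Order the pairs $(\ell,i)$, for $0\le\ell<L$ and $0\le i<d$, lexicographically, and identify them with $1,\dots,dL$. We call $\ell$ the *level*. The pairs index both the buyer types and consecutive *slots* of the quantity axis. For $t=(\ell,i)$, the slot length, type weight and reference refund are
$$w_t=4^\ell,\qquad \pi_t=2^{-\ell},\qquad r_t=2^{-\ell}-i\delta_\ell,\quad\text{where }\delta_\ell=\frac{2^{-\ell}}{64d}.$$
The sequence $r_t$ is strictly decreasing, and
$$2^{-\ell-1}<r_t\le2^{-\ell},\qquad (d-i)2^{-\ell}\le\Pi_t\le2d\,2^{-\ell}.\tag{3}$$

A *dyadic interval* is a subset of $\{0,\dots,d-1\}$ of the form $\{a2^b,\dots,(a+1)2^b-1\}$. Let $i\wedge j$ be the least element of the smallest dyadic interval that contains $i$ and $j$. The value of type $t=(\ell,i)$ on slot $(\ell',j)$ is
$$v_t(\ell',j)=\begin{cases}2^{-\ell'}&\text{if }\ell'<\ell,\\ r_{(\ell,\,i\wedge j)}&\text{if }\ell'=\ell\text{ and }j\le i,\\ 0&\text{otherwise.}\end{cases}$$
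Beyond the last slot all values are zero.

For $j\le i$, the number $i\wedge j$ is nondecreasing in $j$ and nonincreasing in $i$. So each $v_t$ is nonincreasing along the slots, and $v_t\le v_{t+1}$. Thus Assumption 1 holds. The lowest positive value of type $t$ is $r_t$, attained on slot $t$.

**Lemma 6.** *These value distributions can be realized with:*

1. *$k$ item types, if $d\,16^L\le2^k$;*
2. *$k$ equally likely item types, if $d\,16^L\le k$;*
3. *$L$ ordered item types, if $d=1$.*

*Proof.* For part 1, use three groups of item types:

- a *level item* of mass $d4^\ell$ for each $0\le\ell<L-1$;
- a *unit item* of mass $4^\ell$ for each $0\le\ell<L$;
- a *binary item* of mass $2^b$ for each $0\le b<\kappa+2L-2$.

Type $(\ell,i)$ covers each lower level with its level item, and covers slot $(\ell,i)$ with the unit item of level $\ell$.

For each bit $b$ equal to $1$ in $i$, consider the indices $j<i$ whose highest bit differing from $i$ is $b$. They form a run of $2^b$ slots with the same value of $i\wedge j$. She covers this run with the binary item of mass $2^{2\ell+b}$. She values all remaining items at zero.

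This uses $\kappa+4L-3\le k$ item types, and we pad with item types that nobody values.

For part 2, cut the slots into items of mass $1$ and pad in the same way. For part 3, use one item type per slot. ∎

**Lemma 7.** *In this instance:*

1. *Every menu that earns at least $\mathrm{OPT}/2$ has at least $L/64$ options.*
2. *If $d\ge8$, every menu with at most $dL/16$ options earns at most $(1-2^{-12}/d)\,\mathrm{OPT}$.*

We first describe the difficulty in part 2. A carry in the counter merges several item types into one and raises their values. This gives the next buyer type extra rent, which the seller can reduce by offering the current type a larger refund. So $r_t$ need not maximize $\Psi_t$. However, refunds are monotone, so a larger refund also makes a run of earlier types return the item more often. A standard packing argument over dyadic intervals shows that this costs at least twice the rent it saves.

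*Proof.* Let $\mathrm{Rev}^*=\sum_t\Psi_t(r_t)$. By Lemma 2(2), $\mathrm{Rev}^*\le\mathrm{OPT}$. Let $W_t^*=W_t(r_t)$ be the total value of type $t$. Then $W_1^*=w_1r_1$ and
$$D_t(r_t)=\sum_{y\le t}w_y\big(v_{t+1}(y)-v_t(y)\big)=W^*_{t+1}-W^*_t-w_{t+1}r_{t+1}.$$
Summation by parts gives $\mathrm{Rev}^*=\sum_t\Pi_tw_tr_t$. By (3),
$$d^2L/4\le\mathrm{Rev}^*\le2d^2L.\tag{4}$$

*Part 1.* Consider an option with fee $f$ and refund $R$, and let $\ell$ be the lowest level at which it is chosen. A type at that level has total value at most $2d\,2^\ell$, and this bounds $f$. By (3), the fee collects at most $4d^2$.

The rest of the option's revenue is $R$ times the weighted mass kept. If $R>0$, slots of level $\ell'$ are kept only when $2^{\ell'}\le1/R$, and only by types of level at least $\ell'$. So this revenue is at most
$$R\sum_{\ell':\,2^{\ell'}\le1/R}d4^{\ell'}\cdot2d\,2^{-\ell'}\le4d^2.$$
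Each option thus earns at most $8d^2$, and part 1 follows from (4).

*Part 2.* Fix a menu with revenue Rev and chosen refunds $R_t$. For $t=(\ell,i)$, let $z_t$ be the number of indices $j\le i$ with $v_t(\ell,j)<R_t$. The buyer returns the item on these slots, so by (3),
$$\pi_t\big(W_t(r_t)-W_t(R_t)\big)\ge z_t/2.\tag{5}$$
For $t<dL$, the identity $(v-R)^+=v-\min\{v,R\}$ gives
$$D_t(R_t)-D_t(r_t)=w_{t+1}(r_{t+1}-R_t)^+-S_t,\tag{6}$$
where the *saved rent* is
$$S_t=\sum_{y\le t}w_y\big(\min\{v_{t+1}(y),R_t\}-\min\{v_t(y),R_t\}\big).$$

**Bounding the saved rent.** Fix $t=(\ell,i)$. The dyadic intervals whose last element is $i$ form a chain. Let $B_i$ be the largest. Let $J_i$ be the largest member $J$ of the chain with $r_{(\ell,\min J)}<R_t$, or the empty set if there is none. For $j\in B_i$, we have $v_t(\ell,j)<R_t$ exactly when $j\in J_i$.

Among slots $y\le t$, the values $v_{t+1}$ and $v_t$ can differ only on slots $(\ell,j)$ with $j\in B_i$. On these slots $v_{t+1}=r_{(\ell,\min B_i)}$. This also holds when $i=d-1$ and $t+1$ starts a new level. So only indices in $J_i$ contribute to $S_t$.

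Suppose $J_i$ is nonempty. Let $J'$ be the next larger interval in the chain, or $J'=B_i$ if $J_i=B_i$. In either case, for $j\in J_i$,
$$\min\{v_{t+1}(\ell,j),R_t\}\le r_{(\ell,\min J')}\le r_t+2|J_i|\delta_\ell,$$
while $\min\{v_t(\ell,j),R_t\}=v_t(\ell,j)\ge r_t$. Hence $S_t\le2\cdot4^\ell\delta_\ell|J_i|^2$, and by (3),
$$\Pi_{t+1}S_t\le|J_i|^2/16.\tag{7}$$

**Charging it to returns.** Fix a level $\ell$. Its nonempty sets $J_i$ are distinct dyadic intervals, since they have distinct last elements. Those that are maximal under inclusion are pairwise disjoint.

Let $J=J_i$ be maximal. For $j,i'\in J$ with $j\le i'$, monotonicity of values and refunds gives
$$v_{(\ell,i')}(\ell,j)\le v_{(\ell,i)}(\ell,j)<R_{(\ell,i)}\le R_{(\ell,i')}.$$
Therefore $\sum_{i'\in J}z_{(\ell,i')}\ge|J|^2/2$. The squared sizes of all dyadic subintervals of $J$ sum to less than $2|J|^2$. Adding over the maximal intervals, we obtain
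$$\sum_i|J_i|^2\le4\sum_iz_{(\ell,i)}.$$
With (7), this gives $\sum_t\Pi_{t+1}S_t\le\sum_tz_t/4$. Combining this with (5), (6) and Lemma 2(1),
$$\mathrm{Rev}^*-\mathrm{Rev}\ \ge\ \frac14\sum_tz_t+\sum_{t<dL}\Pi_{t+1}w_{t+1}(r_{t+1}-R_t)^+.\tag{8}$$

**The cost of sharing an option.** Consider the triples $t,t+1,t+2$ in which $t=(\ell,i)$, $i$ is a multiple of $4$, and $i<d/2$. There are $dL/8$ of them, and they are disjoint. Suppose that the three types of a triple have the same refund $R$.

- If $R>r_{t+2}$, then $z_{t+2}\ge1$, which contributes at least $1/4$ to (8).
- If $R\le r_{t+2}$, then term $t$ of the second sum is at least $(d/2)2^{-\ell}\cdot4^\ell\delta_\ell=1/128$.

With at most $dL/16$ options, the monotone sequence $R_t$ changes value at most $dL/16$ times. So at least $dL/16$ triples have a common refund. By (8) and (4),
$$\mathrm{Rev}\le\mathrm{Rev}^*-\frac{dL}{2048}\le\Big(1-\frac{2^{-12}}{d}\Big)\mathrm{Rev}^*\le\Big(1-\frac{2^{-12}}{d}\Big)\mathrm{OPT}.\qquad∎$$

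Choosing $d$ and $L$ now gives our last theorem.

**Theorem 3.** *Let $k\ge1$ and $0<\varepsilon\le1/2$. The worst-case size of a smallest deterministic menu that earns at least $(1-\varepsilon)\mathrm{OPT}$ is:*

1. *$\Theta(\varepsilon^{-1}\ln(1+\varepsilon2^k))$ over all instances with $k$ item types;*
2. *$\Theta(\varepsilon^{-1}\ln(1+\varepsilon k))$ over those with $k$ equally likely item types;*
3. *$\Theta(k)$ over those with $k$ ordered item types.*

*Each statement holds both with and without Assumption 1.*

*Proof.* The upper bounds are Lemma 5 and Theorem 2, which do not use Assumption 1. The lower bounds use the instance above, which satisfies it. For part 3, take $d=1$ and $L=k$ in Lemmas 6(3) and 7(1).

For parts 1 and 2, put $M=2^k$ and $M=k$ respectively. If $M<128$, then $\Phi(M)<128$, and it suffices that positive revenue requires one option. Otherwise, let $d$ be the largest power of two that is at most
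$$\max\big\{8,\ \min\{M/16,\ 2^{-13}/\varepsilon\}\big\},$$
and let $L=\lfloor\log_{16}(M/d)\rfloor\ge1$. Since $d\,16^L\le M$, Lemma 6 realizes the instance.

If $d>8$, then $\varepsilon<2^{-12}/d$, and by Lemma 7(2) more than $dL/16$ options are needed. If $d=8$, then by Lemma 7(1) at least $dL/512$ are needed.

Finally, $d=\Theta(\min\{M,1/\varepsilon\})$ and $L=\Theta(\ln(2+\varepsilon M))$. By (1), $dL=\Theta(\Phi(M))$. ∎

The case $L=1$ shows that exponential menus do not depend on rare buyer types. For $k\ge4$, it uses $k$ item types and $2^{k-1}$ equally likely buyer types, and every optimal menu has more than $2^{k-5}$ options.

## A Proofs for Section 2

*Proof of Lemma 1.* (1) On a step of $\sigma_t$, the function $V_t$ is linear, so $V_t-P$ is convex. A convex function that attains its maximum inside an interval is constant on that interval.

(2) The empty menu earns the same as the tariff $P=0$. For a nonempty menu, let $\hat P(0)=0$, and let $\hat P(q)=\min(f+Rq)$ over its options for $q>0$. This function is concave and nondecreasing.

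We have $C_t(R)=\max_q(V_t(q)-Rq)$, and the largest maximizer is $\Pr_s[v(t,s)\ge R]$, which lies in $X$. So type $t$ keeps the item with probability equal to the largest maximizer of $V_t-\hat P$. This point lies in $X$, and she pays $\hat P$ there.

Let $P$ be the tariff that agrees with $\hat P$ on $X$. The largest maximizer of $V_t-P$ also lies in $X$, so the two maximizers and the two payments coincide.

(3) The tariff of the menu is at least $P$ on $X$ and equals $P$ at each $q_t$. So $q_t$ remains a maximizer, at the same price.

(4) The line of each piece of a tariff has nonnegative slope and intercept, and lies on or above the tariff. By parts 2 and 3, menus and tariffs therefore have the same supremum of revenue.

For each $(y_t)\in X^m$, the tariffs with $y_t\in K_t$ for all $t$ form a polyhedron in $\mathbb R_{\ge0}^X$. On it, $\sum_t\pi_tP(y_t)$ is linear and is bounded by the buyer's expected value. There are finitely many such polyhedra. So the supremum is attained, and the optimal tariffs form a finite union of polyhedra. The nonnegative linear function $\sum_xP(x)$ attains its minimum on that union. ∎

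*Proof of Lemma 2.* (1) Suppose $R_t<R_{t+1}$. Type $t$ weakly prefers her own option to that of type $t+1$. Since $D_t$ is nonincreasing, type $t+1$ weakly prefers it too. This contradicts the tie-breaking rule.

Let $u_t$ be the utility of type $t$, so that she pays $W_t(R_t)-u_t$. We have $u_1\ge0$. Type $t+1$ can take the option of type $t$, so $u_{t+1}\ge u_t+D_t(R_t)$. Hence $\sum_t\pi_tu_t\ge\sum_t\Pi_{t+1}D_t(R_t)$, which gives the revenue bound.

(2) Put $u_t=\sum_{j<t}D_j(r_j)\ge0$. Offer the refund $r_t$ with the fee $f_t=C_t(r_t)-u_t$. The fees are nonnegative, because $f_1\ge0$ and
$$f_{t+1}-f_t=C_{t+1}(r_{t+1})-C_{t+1}(r_t)\ge0.$$

If type $t$ takes option $t'<t$, her utility is $u_{t'}+\sum_{j=t'}^{t-1}D_j(r_{t'})$. If she takes option $t'>t$, it is $u_{t'}-\sum_{j=t}^{t'-1}D_j(r_{t'})$. Both are at most $u_t$, since each $D_j$ is nonincreasing.

So option $t$ is among her best options. Her chosen refund is then at most $r_t$, and she pays at least $W_t(r_t)-u_t$. Summing with weights $\pi_t$ gives $\sum_t\Psi_t(r_t)$. ∎
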